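# Multipopulation Aggregative Games: The Price of Network Switching in Mean-Field Control and Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast population coordinators can approach an equilibrium with the mean-field control and consensus iteration of Kebriaei et al. The answer depends on whether their network repeats itself. We assume nonexpansive best responses, bounded strategies, a common initial signal, doubly stochastic weights with mixing time τ, and a horizon of Nτ rounds known in advance. We measure the worst-case error of the last broadcast signals as forecasts of the aggregate they induce. On fixed or τ-periodic networks, a quadratic cooldown of the step size gives an error of order $N^{-1/2}$, and no step sizes do better. On general time-varying networks, the optimal order is $N^{-1/3}$ for nonincreasing step sizes and $(\log N/N)^{1/2}$ for arbitrary step sizes in $[0,1]$. The constants are universal. The lower bounds concern this iteration only. They come from a four-population game in which occasional faster mixing excites a resonance.**

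***Index Terms*—Aggregative games, consensus, Krasnoselskij–Mann iteration, minimax rates, time-varying networks.**

## I. Introduction

In an aggregative game, each agent feels the others only through an average of their decisions. A coordinator can therefore steer a large population by broadcasting one signal and updating it with a Krasnoselskij–Mann (KM) iteration [2]. When no coordinator reaches everybody, Kebriaei et al. [1] divide the agents into populations, whose population coordinators (PCs) combine the KM step with one consensus step per round. For nonexpansive best responses, they prove convergence to an ε-Nash equilibrium, with ε of order $1/I$ for $I$ agents. Their analysis, like that of the related distributed KM iteration [3], uses nonincreasing square-summable steps and treats fixed and time-varying networks alike. On speed, [1, Remark 4] records only a sublinear order.

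Relevant rate estimates fall into two groups. The first concerns KM iterations. The exact iteration has residual of order $N^{-1/2}$ after $N$ steps [4], and the bounds for inexact iterations [5] depend on the errors only through their norms. The second concerns decentralized gradient methods. There, [6] proves an $\Omega(k^{-2/3})$ bound on the objective gap of distributed gradient descent, and [7] covers fixed and changing topologies through common mixing parameters. Repeating the consensus step suppresses disagreement at a logarithmic cost [6]. Cooldown schedules remove a logarithm from last-iterate bounds for subgradient methods [8], [9]. Time variation is known to worsen the dependence of optimal methods on the network condition number [10].

Here we ask whether, *at equal mixing time*, it matters to the iteration of [1] that the network repeats itself. It does, and the exponent of the rate changes. On a periodic network, the disagreement among the PCs acts as a bias that can be withdrawn gradually. A switching network can instead modulate it at the frequency of a weakly damped oscillation of the game.

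To our knowledge, this separation has not been observed before. With $N$ denoting the number of mixing times, our contributions are the following.

1) On fixed and periodic directed networks, the unmodified iteration attains the centralized order $N^{-1/2}$ at the last iterate, given a horizon-dependent cooldown. No single square-summable step sequence guarantees even $O(N^{-1/4})$ at all horizons.
2) On general time-varying networks, the optimal order for nonincreasing steps is $N^{-1/3}$. Steps that pause for consensus give $(\log N/N)^{1/2}$, and no steps in $[0,1]$ remove the logarithm.
3) For a bounded number of comparably sized populations with uniformly bounded weights, reaching the $O(1/I)$ accuracy of [1] takes $\Theta(I^2)$, $\Theta(I^3)$, and $\Theta(I^2\log I)$ mixing times in these three cases.

Our lower bounds apply to the update of [1], in which a PC stores one vector. Accelerated methods with auxiliary variables can reach residuals of order $1/k$, see, e.g., [11].

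Section II describes the game. Section III presents the iteration and the main theorem. Section IV proves the upper bounds, and Section V constructs the example behind the lower bounds.

*Notation:* For a stack $Z=\mathrm{col}(z_1,\dots,z_P)$, let $\bar Z=\frac1P\sum_pz_p$ and $\tilde Z=\mathrm{col}((z_p-\bar Z)_p)$. Stacks carry the normalized norm
$$\|Z\|^2=\tfrac1P\textstyle\sum_p\|z_p\|^2=\|\bar Z\|^2+\|\tilde Z\|^2 .$$
Matrices in $\mathbb R^{P\times P}$ act on stacks blockwise. The letters $c,C$ denote positive universal constants that may change from line to line.

## II. Multipopulation Aggregative Game Setup

We use the model of [1]. There are $P$ populations and $I$ agents in total. Agent $i$ of population $p$ chooses $u_{p,i}$ in a compact convex set $\mathcal U_{p,i}\subset\mathbb R^n$ and pays $J_{p,i}(u_{p,i},\sigma(\boldsymbol u))$, where
$$\sigma(\boldsymbol u)=\frac1P\sum_p\sum_i\delta_{p,i}u_{p,i},\qquad \delta_{p,i}\ge0,\quad\sum_i\delta_{p,i}=1 .$$

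*Definition 1:* A profile is a multipopulation ε-Nash equilibrium if no agent can lower its cost by more than ε through a unilateral deviation, its own effect on $\sigma$ included. □

The best response to a signal $z$ is $u^{\rm br}_{p,i}(z)=\arg\min_{u\in\mathcal U_{p,i}}J_{p,i}(u,z)$. We set
$$\Lambda_p=\sum_i\delta_{p,i}u^{\rm br}_{p,i},\qquad \Lambda=\frac1P\sum_p\Lambda_p,\qquad A=\mathrm{Id}-\Lambda .$$

*Assumption 1:* The best responses are single-valued and nonexpansive. The strategy sets lie in the closed unit ball, on which the costs are 1-Lipschitz in their second argument. All PCs start from one signal $z^0$ in this ball. □

The radius and the Lipschitz constant are normalizations. By Brouwer's theorem, $\Lambda$ has a fixed point $z^*$ in the ball.

## III. Hierarchical Equilibrium Seeking With a Deadline

### A. Local Best Responses and Information Exchange

In round $k\ge0$, PC $p$ broadcasts its local mean-field term (LMFT) $z_p^k$, collects the best responses, and communicates with its neighbors through a weight matrix $W^k$. With $Z^k=\mathrm{col}((z_p^k)_p)$ and $F(Z)=\mathrm{col}((\Lambda_p(z_p))_p)$, the update [1, Eq. (7)] is
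$$Z^{k+1}=(1-\alpha_k)W^kZ^k+\alpha_kF(Z^k),\qquad\alpha_k\in[0,1].\tag{1}$$

*Assumption 2:* Every $W^k$ is doubly stochastic, and for an integer $\tau\ge2$,
$$\big\|W^{k+\tau-1}\cdots W^k-\tfrac1P\mathbf 1\mathbf 1^\top\big\|_2\le\tfrac12\quad\text{for all }k\ge 0 .\qquad\square$$

The network assumptions of [1] imply Assumption 2 for some τ [12, Prop. 1]. We call the network *τ-periodic* if also $W^{k+\tau}=W^k$ for all $k$. This covers fixed networks, and any periodic network once τ is taken to be a multiple of its period.

*Definition 2:* Let $\sigma^k=\overline{F(Z^k)}$ be the aggregate realized in round $k$. The *forecast error* is
$$r^k=\Big(\frac1P\sum_p\|z_p^k-\sigma^k\|^2\Big)^{1/2}.\qquad\square$$

### B. Step-Size Design

Fix a horizon $K=N\tau$ with an integer $N\ge2$. Block $m$ consists of the rounds $m\tau,\dots,(m+1)\tau-1$.

> **Algorithm 1:** Equilibrium seeking with a quadratic cooldown.
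>
> **Input:** $\tau$, $N$, and an amplitude $0<b\le1/10$.
>
> **Block** $m=0,\dots,N-1$: set $\gamma_m=\min\{1,\,2(N+4-m)/N\}$ and $\beta_m=b\gamma_m^2$. Perform τ rounds of (1) with $\alpha_k=\beta_m/\tau$.
>
> **Output:** the best responses to $z_1^K,\dots,z_P^K$.

These steps are positive and nonincreasing, and $\beta_m=b$ for $m\le N/2+4$. For $m\le N-2$, we have $\gamma_m\le\frac65\gamma_{m+1}$ and $\gamma_m-\gamma_{m+1}\le2/N$. Hence
$$\beta_m\le\tfrac32\beta_{m+1},\qquad\frac{(\beta_m-\beta_{m+1})^2}{\beta_m}\le\frac{16b}{N^2},\qquad\beta_{N-1}\le\frac{100b}{N^2}.\tag{2}$$

*Theorem 1:* Let $\tau,N\ge2$. Take the supremum of $r^K$ over all games and networks satisfying Assumptions 1 and 2, with $P$ and $n$ arbitrary. Then take the infimum over step sizes that depend only on τ and $N$. Up to universal constant factors, the result is:

| Step sizes in $[0,1]$ | Fixed or τ-periodic networks | All networks |
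|---|---|---|
| Nonincreasing | $N^{-1/2}$ | $N^{-1/3}$ |
| Arbitrary | $N^{-1/2}$ | $(\log N/N)^{1/2}$ |

□

Theorem 1 follows from Theorems 2, 3, and 4 below.

## IV. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. We first bound the disagreement, then treat periodic and general networks, and finally pass to ε-Nash equilibria.

### A. Consensus of the Local Mean-Field Terms

All LMFTs stay in the unit ball. The map $F$ is nonexpansive, and each $W^k$ is nonexpansive and preserves means. With $v^k=\bar Z^k-\sigma^k$, we have $\|v^k\|\le2$, $\|\tilde Z^k\|\le1$, and
$$\bar Z^{k+1}=\bar Z^k-\alpha_kv^k,\qquad(r^k)^2=\|v^k\|^2+\|\tilde Z^k\|^2 .$$
Comparing $F(Z^k)$ with $F(\mathrm{col}(y,\dots,y))$ gives, for every $y\in\mathbb R^n$,
$$\|\sigma^k-\Lambda(y)\|^2\le\|\bar Z^k-y\|^2+\|\tilde Z^k\|^2 .\tag{3}$$
In particular,
$$\|v^k-A\bar Z^k\|\le\|\tilde Z^k\|,\qquad r^k\le\|A\bar Z^k\|+2\|\tilde Z^k\| .\tag{4}$$
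We also use that $A$ is 2-Lipschitz, and the identity
$$\|(1-\alpha)X+\alpha Y\|^2=(1-\alpha)\|X\|^2+\alpha\|Y\|^2-\alpha(1-\alpha)\|X-Y\|^2.\tag{5}$$

*Lemma 1:* Let $X_{j+1}=(1-\alpha)W^{k+j}X_j+U_j$ for $0\le j<\tau$, with $\alpha\in[0,1]$, and put $u=\sum_j\|\tilde U_j\|$. Then
$$\|\tilde X_j\|\le\|\tilde X_0\|+u\quad(j\le\tau),\qquad\|\tilde X_\tau\|\le\tfrac12\|\tilde X_0\|+u .$$
In Algorithm 1, $\|\tilde Z^k\|\le7\beta_m$ whenever $m\tau\le k\le(m+1)\tau$. □

*Proof:* The first claim follows by unrolling the recursion and applying Assumption 2. In block $m$ of Algorithm 1, we have $u\le\beta_m$. Since $\tilde Z^0=0$ and $3\beta_m+\beta_m\le6\beta_{m+1}$, induction gives $\|\tilde Z^{m\tau}\|\le6\beta_m$. The last claim follows. ■

The next lemma compares the mean with an exact KM orbit. The disagreement enters quadratically, as it does for smooth objectives in [6, Lemma 3].

*Lemma 2:* For any steps in $[0,1]$, let $y^{k+1}=y^k-\alpha_kAy^k$ for $k\ge j$. Then $\|Ay^k\|$ is nonincreasing, and for $l\ge j$,
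$$\|\bar Z^l-y^l\|^2+\sum_{k=j}^{l-1}\alpha_k(1-\alpha_k)\|v^k-Ay^k\|^2\le\|\bar Z^j-y^j\|^2+\sum_{k=j}^{l-1}\alpha_k\|\tilde Z^k\|^2 .\qquad\square$$

*Proof:* Monotonicity is classical and follows from
$$Ay^{k+1}=(1-\alpha_k)Ay^k-\big(\Lambda(y^{k+1})-\Lambda(y^k)\big).$$
For the inequality, apply (5) with $X=\bar Z^k-y^k$ and $Y=\sigma^k-\Lambda(y^k)$, use (3), and sum over $k$. ■

### B. Convergence on Periodic Networks

On a periodic network, two consecutive blocks see the same matrices, so we can compare the trajectory with its own shift. For $m\le N-1$, define
$$V_m=\frac1\tau\sum_{j=0}^{\tau-1}v^{m\tau+j},\qquad E_m=\tilde Z^{(m+1)\tau}-\tilde Z^{m\tau},\qquad Q_m=\|V_m\|^2+\frac{16\|E_m\|^2}{\beta_m}.$$
The key fact is that $Q_m$ can increase only through *changes* of the step size.

*Lemma 3:* On a τ-periodic network, Algorithm 1 satisfies, for $m\le N-2$,
$$Q_{m+1}\le Q_m-\frac{\|E_m\|^2}{\beta_m}+404\,\frac{(\beta_m-\beta_{m+1})^2}{\beta_m}.\qquad\square$$

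*Proof:* Write $\beta=\beta_m$, $\alpha=\beta/\tau$, and $\Delta=\beta_m-\beta_{m+1}$. For $0\le j\le\tau$, let $Z_j=Z^{m\tau+j}$ and $Z_j'=Z^{(m+1)\tau+j}$, and set
$$X_j=Z'_j-Z_j,\qquad Y_j=F(Z_j')-F(Z_j),\qquad g_j=\bar X_j-\bar Y_j .$$
Then $\bar X_0=-\beta V_m$, $\tilde X_0=E_m$, and $\tilde X_\tau=E_{m+1}$. The average of $g_0,\dots,g_{\tau-1}$ is $V_{m+1}-V_m$. Let $g^2$ and $h^2$ be the averages of $\|g_j\|^2$ and $\|\tilde Y_j\|^2$ over $0\le j<\tau$.

By periodicity,
$$X_{j+1}=(1-\alpha)W^jX_j+\alpha Y_j+\tfrac\Delta\tau G_j,\qquad G_j=W^jZ'_j-F(Z'_j),$$
with $\|G_j\|\le2$. Taking means, and applying Lemma 1 to the deviations, we obtain
$$\|\bar X_j+\beta V_m\|\le\beta g+2\Delta,\qquad\|\tilde X_j\|\le\|E_m\|+\beta h+2\Delta,\tag{6}$$
$$\|E_{m+1}\|\le\tfrac12\|E_m\|+\beta h+2\Delta .\tag{7}$$

The inequality $\|Y_j\|^2\le\|X_j\|^2$ can be written as
$$\|g_j\|^2+\|\tilde Y_j\|^2\le2\langle g_j,\bar X_j\rangle+\|\tilde X_j\|^2 .$$
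Averaging over $j$ and using (6) yields
$$g^2+h^2\le-2\beta\langle V_{m+1}-V_m,V_m\rangle+2g(\beta g+2\Delta)+3\|E_m\|^2+3\beta^2h^2+12\Delta^2 .$$
Moreover,
$$\|V_{m+1}\|^2-\|V_m\|^2\le2\langle V_{m+1}-V_m,V_m\rangle+g^2 .$$
Since $1-3\beta\ge\frac12$ and $4g\Delta-\frac12g^2\le8\Delta^2$, these two bounds give
$$\beta\big(\|V_{m+1}\|^2-\|V_m\|^2\big)\le3\|E_m\|^2-(1-3\beta^2)h^2+20\Delta^2 .\tag{8}$$
By (2) and (7),
$$\frac{16\beta}{\beta_{m+1}}\|E_{m+1}\|^2\le24\|E_{m+1}\|^2\le12\|E_m\|^2+96\beta^2h^2+384\Delta^2 .\tag{9}$$
Adding (8) and (9), we arrive at
$$\beta(Q_{m+1}-Q_m)\le-\|E_m\|^2-(1-99\beta^2)h^2+404\Delta^2 .$$
The claim follows because $\beta\le1/10$. ■

*Theorem 2:* On a τ-periodic network, Algorithm 1 with $b=1/10$ satisfies $r^K\le31N^{-1/2}+250N^{-2}$. □

*Proof:* Let $M=\lceil N/2\rceil$. In blocks $0,\dots,M$, the step equals $\alpha=b/\tau$.

With this step, τ rounds of (1) define a continuous self-map of the product of $P$ unit balls. A fixed point of this map generates a τ-periodic trajectory $Z_*^k$. Its mean is periodic, so the corresponding vectors $v_*^k$ sum to zero over each block.

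Apply (5) with $X=W^k(Z^k-Z^k_*)$ and $Y=F(Z^k)-F(Z_*^k)$. The mean of $X-Y$ is $v^k-v_*^k$, so for $k<M\tau$,
$$\|Z^{k+1}-Z_*^{k+1}\|^2\le\|Z^k-Z_*^k\|^2-\alpha(1-\alpha)\|v^k-v_*^k\|^2 .$$
Summing, and using Jensen's inequality in each block, gives
$$\sum_{m<M}\|V_m\|^2\le\frac4{b(1-\alpha)}\le43 .$$

Since $\|E_0\|\le b$, we have $Q_0\le6$. By Lemma 3, the sequence $Q_0,\dots,Q_M$ is nonincreasing and $\sum_{m<M}16\|E_m\|^2/b\le96$. Therefore $MQ_M\le139$.

During the cooldown, Lemma 3 and (2) give
$$\|V_{N-1}\|^2\le Q_{N-1}\le\frac{278}N+N\cdot404\cdot\frac{16b}{N^2}\le\frac{925}N .$$
For $k$ in the last block, (4) and Lemma 1 imply
$$\|v^k-A\bar Z^K\|\le\|\tilde Z^k\|+2\|\bar Z^k-\bar Z^K\|\le11\beta_{N-1}.$$
Hence $r^K\le\|V_{N-1}\|+25\beta_{N-1}$, and (2) completes the proof. ■

*Remark 1:* Lemma 3 explains the shape of the cooldown. Its cost behaves like $\sum_m(\sqrt{\beta_m}-\sqrt{\beta_{m+1}})^2$, which for given endpoints is smallest when $\sqrt{\beta_m}$ decreases linearly. □

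### C. Convergence on General Networks

Without periodicity, we pay for the size of the step rather than for its variation. Part (i) below combines the dyadic chaining of [8] with restarted exact KM orbits, a device used for stochastic iterations in [13]. Part (ii) is the repeated-consensus idea of [6].

*Theorem 3:* On every network satisfying Assumption 2:

(i) Algorithm 1 satisfies $r^K\le C((bN)^{-1/2}+b)$. In particular, $b=N^{-1/3}/10$ gives $r^K\le CN^{-1/3}$.

(ii) There are steps in $\{0,\frac12\}$, depending only on τ and $N$, for which $r^K\le C(\log N/N)^{1/2}$. □

*Proof:* (i) Let $q$ be the largest integer with $2^{q+1}\le N$. For $0\le i\le q$, let $\mathcal G_i$ be the set of rounds in the $2^i$ blocks with $2^i\le N-m<2^{i+1}$. Thus $\mathcal G_{i+1}$ precedes $\mathcal G_i$, and $\mathcal G_0$ is the last block.

Put $b_i=4^{i+1}b/N^2$. On $\mathcal G_i$, we have $b_i\le\beta_m\le25b_i$, and so
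$$2^ib_i\le\sum_{k\in\mathcal G_i}\alpha_k\le25\cdot2^ib_i,\qquad\|\tilde Z^k\|\le175b_i\quad(k\in\mathcal G_i).\tag{10}$$
Also, $\sum_ib_i\le\frac43b$ and $2^qb_q\ge bN/16$. Define $\rho_i=\min_{k\in\mathcal G_i}\|A\bar Z^k\|$.

Apply Lemma 2 on $\mathcal G_q$ with $y^k\equiv z^*$. Together with (4) and (10), it gives
$$\rho_q\le C\big((bN)^{-1/2}+b\big).$$

For $i<q$, let $j\in\mathcal G_{i+1}$ attain $\rho_{i+1}$. Apply Lemma 2 from $y^j=\bar Z^j$ to the end of $\mathcal G_i$. By (10), the right-hand side is at most $C2^ib_i^3$, while the weights $\alpha_k(1-\alpha_k)$ on $\mathcal G_i$ sum to at least $2^ib_i/2$. Hence some $k\in\mathcal G_i$ has $\|v^k-Ay^k\|\le Cb_i$. Since $\|Ay^k\|\le\rho_{i+1}$, (4) gives
$$\rho_i\le\rho_{i+1}+Cb_i .$$
Summing over $i$ yields $\rho_0\le\rho_q+Cb$. Finally, $r^K\le\rho_0+18\beta_{N-1}$ by (4) and Lemma 1.

(ii) Let $\ell=1+\lceil\log_2N\rceil\le N$ and $M=\lfloor N/\ell\rfloor$. Set $\alpha_k=\frac12$ for $k=0,\ell\tau,\dots,(M-1)\ell\tau$, and $\alpha_k=0$ otherwise. Each active round is followed by at least $(\ell-1)\tau$ rounds of pure consensus. Thus $\|\tilde Z^k\|\le1/N$ at every active round and at $k=K$.

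Lemma 2 with $y^0=z^0$ gives $\|\bar Z^K-y^K\|^2\le1/N$. Applied to a single population with map $\Lambda$ and to the constant orbit $z^*$, the same lemma gives the classical bound $\|Ay^K\|^2\le16/M$. By (4),
$$r^K\le4M^{-1/2}+2N^{-1/2}+2/N ,$$
and $M\ge N/(2\ell)$. ■

### D. Multipopulation ε-Nash Equilibrium Analysis

*Lemma 4:* If $\delta_{p,i}/P\le c_0/I$ for all agents, then the best responses to $Z^K$ form an ε-Nash equilibrium with $\varepsilon=2\sqrt P\,r^K+2c_0/I$. □

*Proof:* Let an agent of population $p$ deviate from $u$ to $y$, which moves the aggregate from $\sigma^K$ to $\sigma'$. Since $J_{p,i}(u,z_p^K)\le J_{p,i}(y,z_p^K)$,
$$J_{p,i}(u,\sigma^K)-J_{p,i}(y,\sigma')\le2\|z_p^K-\sigma^K\|+\|\sigma'-\sigma^K\| .$$
The two terms are at most $2\sqrt P\,r^K$ and $2c_0/I$. ■

## V. Worst-Case Example: Four Populations in Resonance

One family of games yields all the lower bounds. It starts from a slow rotation, the standard hard instance for KM iterations, and adds two mechanisms. The rotation stalls while the PCs disagree strongly, so large steps are wasted. The network can also push the rotation in phase by mixing faster at selected times.

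### A. The Game and the Network

Let $0<\theta\le1/32$, $\mu=\theta^2-\mathrm i\theta\in\mathbb C$, and $\psi(s)=\max\{0,1-2s\}^2$. On the convex set
$$\Omega=\{(x,s,d)\in\mathbb C\times[0,1]^2:|x|\le1/16\},$$
define
$$T(x,s,d)=x-\psi(s)\Big(\mu x-\frac\theta{16}(s-d)\Big).$$
A direct expansion shows that
$$1-2t\theta^2\le|1-t\mu|^2\le1-\tfrac34t\theta^2\qquad(0\le t\le1).\tag{11}$$

*Lemma 5:* The map $T$ is nonexpansive on $\Omega$. □

*Proof:* The function ψ is $C^1$, with $|\psi'|=4\sqrt\psi$. Since $|\mu|\le2\theta$,
$$|\partial_sT|\le\tfrac{13}{16}\theta\sqrt\psi,\qquad|\partial_dT|\le\tfrac1{16}\theta\sqrt\psi .$$
By (11), $|1-\psi\mu|^2+|\partial_sT|^2+|\partial_dT|^2\le1$. The Cauchy–Schwarz inequality then bounds the norm of the derivative by one. ■

Index four populations by $p=(\xi,\zeta)\in\{-1,1\}^2$. Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R^2$, and set
$$\Lambda_p(x,y_1,y_2)=\big(T(\mathrm{proj}_\Omega(x,\xi y_1,\zeta y_2)),\ \xi,\ \zeta\big).$$
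These maps are nonexpansive and take values in the ball of radius 2. Each population has $I/4$ equally weighted agents, with this ball as strategy set and with cost $\|u-\Lambda_p(z)\|$. Their best response is $\Lambda_p$. Rescaling by $1/2$ gives a game that satisfies Assumption 1 and halves all errors, so we compute before rescaling.

Let $\lambda=1-1/\tau\ge\frac12$, and choose numbers $\lambda_k\in[0,\lambda]$. The network is
$$W^k=S(\lambda)\otimes S(\lambda_k),\qquad S(t)=\frac12\begin{pmatrix}1+t&1-t\\1-t&1+t\end{pmatrix}.$$
These matrices are symmetric and doubly stochastic, with entries at least $1/(4\tau^2)$ and eigenvalues $1,\lambda,\lambda_k,\lambda\lambda_k$. Since $\lambda^\tau\le\frac12$, Assumption 2 holds. The choice $\lambda_k\equiv\lambda$ is a fixed network, and *every other choice mixes at least as fast in every round*.

Start from $z^0=(x_0,0,0)$. As long as $|x_k|\le1/16$, the iterates are $z_p^k=(x_k,\xi s_k,\zeta d_k)$, where $s_0=d_0=0$ and
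$$s_{k+1}=(1-\alpha_k)\lambda s_k+\alpha_k,\qquad d_{k+1}=(1-\alpha_k)\lambda_kd_k+\alpha_k,\tag{12}$$
$$x_{k+1}=(1-a_k\mu)x_k+\frac\theta{16}a_ke_k,\qquad a_k=\alpha_k\psi(s_k),\quad e_k=s_k-d_k.\tag{13}$$
Here $0\le d_k\le s_k\le1$. The sequences $s_k$ and $a_k$ depend on neither θ nor the $\lambda_k$. We call $\sum_{k\in\mathcal C}a_k$ the *mass* of a set $\mathcal C$ of rounds.

### B. Excitation of the Resonance

By varying $\lambda_{k-1}$, we can give $e_k$ any value in the interval
$$\big[(1-\alpha_{k-1})\lambda e_{k-1},\ (1-\alpha_{k-1})\lambda s_{k-1}\big].$$
Call round $k\ge1$ *controllable* if the right endpoint is at least $\theta/4$. Let $B$ be the mass of the remaining rounds $k<K$, round $0$ included.

For any set $\mathcal C$ of controllable rounds, induction shows that some network realizes
$$e_k=\theta/4\quad(k\in\mathcal C),\qquad e_k=(1-\alpha_{k-1})\lambda e_{k-1}\quad(k\notin\mathcal C,\ k\ge1).\tag{14}$$
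Then $0\le e_k\le\theta/4$ for all $k$. By (11),
$$|x_{k+1}|\le\big(1-\tfrac38a_k\theta^2\big)|x_k|+\tfrac1{64}a_k\theta^2 ,$$
so the disc $|x|\le1/16$ is invariant and (13) holds at all times.

*Lemma 6:* Let $L=1/(4\theta^2)$. Suppose that (a) $\sum_{k<K}a_k\le L$, or (b) $B\le L/2$. Then some initial signal and some network of the above form give
$$\|\Lambda_p(z_p^K)-\Lambda_p(\sigma^K)\|\ge2^{-14}\theta\quad\text{for all }p.\tag{15}$$
In case (a), the network can be taken fixed. □

*Proof:* We first show that $|x_K|\ge2^{-13}$ can be achieved.

In case (a), take $\lambda_k\equiv\lambda$ and $x_0=1/16$. Then $e_k\equiv0$, and (11) gives $|x_K|^2\ge(1-2\theta^2L)|x_0|^2=\frac12|x_0|^2$.

Now suppose that (b) holds and (a) fails. The final segment of rounds
$$\mathcal K=\Big\{k<K:\sum_{k<j<K}a_j\le L\Big\}$$
has mass between $L$ and $L+1$. Let $\phi_k=\prod_{k<j<K}(1-a_j\mu)$. By (11), $2^{-1/2}\le|\phi_k|\le1$ on $\mathcal K$.

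The controllable rounds in $\mathcal K$ have mass at least $L/2$. Hence, for some $\omega\in\{\pm1,\pm\mathrm i\}$, the set
$$\mathcal C=\{k\in\mathcal K\text{ controllable}:|\arg(\omega\phi_k)|\le\pi/4\}$$
has mass at least $L/8$. Take $x_0=0$ and the network (14). Then
$$\mathrm{Re}(\omega x_K)=\frac\theta{16}\sum_{k\in\mathcal K}a_ke_k\,\mathrm{Re}(\omega\phi_k),$$
and $\mathrm{Re}(\omega\phi_k)\ge\frac12$ on $\mathcal C$.

Consider a negative term $k$ of this sum. Since $e_k>0$, there is a last round $j<k$ in $\mathcal C$. The angle between $\phi_j$ and $\phi_k$ is at least $\pi/4$, while each factor $1-a_l\mu$ has argument in $[0,\frac43a_l\theta]$. Therefore
$$\sum_{l=j+1}^ka_l\ge\frac{3\pi}{16\theta}\ge18 .$$
Because $a_l\le\alpha_l\le1$, (14) gives $e_k\le\frac\theta4\exp(-17)$. Consequently,
$$\mathrm{Re}(\omega x_K)\ge\frac{\theta^2}{64}\Big(\frac L{16}-(L+1)\exp(-17)\Big)\ge\frac{\theta^2}{64}\cdot\frac L{32}=2^{-13}.$$

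In both cases, put $w=T(x_K,s_K,d_K)$, so that $\sigma^K=(w,0,0)$. The invariance estimate gives $|w|\le1/16$, and (11) gives
$$|w|\ge\sqrt{1-2\theta^2}\,|x_K|-\theta^2/64\ge2^{-14}.$$
Since $\Lambda_p(z_p^K)=(w,\xi,\zeta)$ and $\Lambda_p(\sigma^K)=((1-\mu)w,\xi,\zeta)$, their distance is $|\mu||w|\ge2^{-14}\theta$. ■

### C. Lower Bounds

It remains to show that no step sizes can accumulate much mass while keeping the rounds uncontrollable.

*Lemma 7:* For all steps in $[0,1]$,
$$\sum_{k<K}a_k\le N+1,\qquad B\le3+3\sqrt\theta\,N+\frac{8N}{\ln(1/\theta)}.$$
If the steps are nonincreasing, then also $B\le2+9\theta N$. □

*Proof:* By (12),
$$s_{k+1}=\lambda s_k+\alpha_k(1-\lambda s_k).\tag{16}$$
Summing (16) gives $\sum_{k<K}\alpha_k(1-\lambda s_k)\le1+N$. Since $\psi(s)\le1-\lambda s$ on $[0,1]$, the first claim follows.

Next, let $0<\kappa\le\frac12$ and $f_k=\min\{s_k,\kappa\}$. By (16), $f_{k+1}\ge\lambda f_k$ always, and $f_{k+1}\ge\lambda f_k+\alpha_k/2$ if $s_{k+1}\le\kappa$. Summing yields
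$$\sum_{k<K:\ s_{k+1}\le\kappa}\alpha_k\le2\kappa(N+1)\le3\kappa N.\tag{17}$$

Suppose that round $k\ge1$ is uncontrollable and $a_k>0$. Then $\alpha_{k-1}\le s_k<\frac12$, so $(1-\alpha_{k-1})\lambda\ge\frac14$. It follows that
$$s_{k-1}<\theta.\tag{18}$$

For nonincreasing steps and $k\ge2$, (18) implies $\alpha_k\le\alpha_{k-1}\le\alpha_{k-2}\le s_{k-1}<\theta$, and hence $s_{k+1}<3\theta$. Applying (17) with $\kappa=3\theta$ gives $B\le2+9\theta N$.

For arbitrary steps, the rounds with $s_{k+1}\le\sqrt\theta$ have mass at most $3\sqrt\theta N$ by (17). We count the rounds that satisfy both (18) and $s_{k+1}>\sqrt\theta$. If $k$ and $k'\ge k+2$ are two of them, then
$$\theta>s_{k'-1}\ge\lambda^{k'-k-2}s_{k+1}>\lambda^{k'-k-2}\sqrt\theta .$$
As $\lambda\ge\exp(-2/\tau)$, this forces $k'-k>\frac\tau4\ln(1/\theta)$. There are thus at most $2+8N/\ln(1/\theta)$ such rounds. Each of them, and round $0$, has mass at most one. ■

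*Theorem 4:* Let $\tau,N\ge2$ and $\alpha_0,\dots,\alpha_{K-1}\in[0,1]$. For each of the following bounds, there are a game with $P=n=4$ and a network, satisfying Assumptions 1 and 2, for which it holds.

(i) $r^K\ge c\max\{N^{-1/2},(1+\sum_{k<K}\alpha_k)^{-1/2}\}$, with a fixed network.

(ii) $r^K\ge cN^{-1/3}$, provided the steps are nonincreasing.

(iii) $r^K\ge c(\log N/N)^{1/2}$. □

*Proof:* By nonexpansiveness, (15) implies $r^K\ge c\theta$. It suffices to choose θ so that Lemma 6 applies. Its condition (b) reads $\theta^2B\le\frac18$.

(i) Take $\theta=\frac1{32}(1+\sum_{k<K}a_k)^{-1/2}$. Then (a) holds, and $\sum_{k<K}a_k\le\min\{N+1,\sum_{k<K}\alpha_k\}$.

(ii) Take $\theta=\frac1{32}N^{-1/3}$. By Lemma 7, $\theta^2B\le2\theta^2+9\theta^3N\le\frac18$.

(iii) Take $\theta=\frac1{64}(\ln N/N)^{1/2}$. Then $\theta\le\frac1{64}N^{-1/4}$, so $\ln(1/\theta)\ge\frac14\ln N$. By Lemma 7,
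$$\theta^2B\le2^{-12}\big(3+\tfrac38N^{-1/8}\ln N+32\big)\le\tfrac18 .\qquad\blacksquare$$

The same example bounds the incentive to deviate, which gives the number of rounds needed for an equilibrium.

*Corollary 1:* Fix $P_0\ge4$, $c_0\ge1$, and a multiple $I$ of 4. Consider the games under Assumption 1 with $I$ agents, at most $P_0$ populations, and $\delta_{p,i}/P\le c_0/I$. Let $4c_0/I\le\varepsilon\le\frac12$. Up to factors depending only on $P_0$, the smallest horizon $K=N\tau$, $N\ge2$, at which some step sizes guarantee an ε-Nash equilibrium in all these games is:

- $\tau\varepsilon^{-2}$ on fixed or τ-periodic networks;
- $\tau\varepsilon^{-3}$ on all networks under Assumption 2, with nonincreasing steps;
- $\tau\varepsilon^{-2}\log(1/\varepsilon)$ on all such networks, with arbitrary steps in $[0,1]$. □

*Proof:* The upper bounds follow from Theorems 2 and 3 and Lemma 4.

In the rescaled example, every agent pays at least $c\theta$ by (15). Deviating to $\Lambda_p(\sigma^K)$ moves the aggregate by at most $2/I$, and so lowers the agent's cost to at most $2/I\le\varepsilon/2$. An ε-Nash guarantee therefore requires $c\theta\le\frac32\varepsilon$ for the values of θ in Theorem 4. ■

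*Remark 2:* A single square-summable step sequence, as in [1], has $\sum_{k<K}\alpha_k=o(\sqrt K)$. By Theorem 4(i), its worst-case error is not $O(K^{-1/4})$, even on a fixed network. For the choice $\alpha_k=1/(k+1)$ simulated in [1], the worst-case error is at least $c(\log K)^{-1/2}$. As usual for minimax bounds, the hard game depends on the horizon. □

*Remark 3:* Knowledge of the horizon is essential in Theorem 2. For every $K$, whether or not it is a multiple of τ, the fixed-network example gives both
$$r^K\ge c\,s_K\ge c\,\alpha_{K-1}\qquad\text{and}\qquad r^K\ge c\Big(1+\sum_{k<K}\alpha_k\Big)^{-1/2}.$$
If one infinite step sequence guarantees $r^K=O(K^{-\nu})$ for all $K$, with $0<\nu<1$, then $\sum_{k<K}\alpha_k=O(K^{1-\nu})$. Hence $\nu\le1/3$. □
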